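# Learning from a Network of Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents repeatedly guess a binary state. Each receives a private signal in every round and sees her neighbors' past actions, but never their signals. The probability of a mistake is known to decay at an exponential rate that stays bounded as the group grows, but the rate itself has remained open. We determine it. For $n$ rational agents on a strongly connected network, it is an explicit number $r_n$ that depends only on $n$ and the signal distribution. This holds in every equilibrium if the discount factor is below $1/2$, if likelihood ratios are unbounded, or if the network is complete. We also show that no strategies, rational or not, give all agents a higher rate. With Gaussian signals, every equilibrium on every strongly connected network learns exactly $4n/(1+\sqrt n)^2$ times as fast as one agent alone. Two of our lemmas resemble a trade-off from inverse bandits concerning when a learner's actions reveal her beliefs.

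## 1 Introduction

Picture a group of doctors who prescribe one of two drugs every day. Each privately reads a new laboratory report every morning. She also sees what a few colleagues prescribed yesterday, and they in turn watch other colleagues. How quickly does the group stop making mistakes? Does it matter who watches whom?

This is the problem of the *speed of social learning*. If $n$ agents pooled their signals, their error exponent would be $n$ times that of a single agent. Harel et al. (2021) showed that myopic agents who all see each other's actions do far worse: their exponent is bounded independently of $n$. Huang et al. (2024) extended this to patient agents on general networks, and Brandl (2025) to arbitrary strategies. These results bound the equilibrium speed from above. They leave open its value, and whether it depends on the network or on the agents' patience. The obstacle is that interpreting a neighbor's action requires beliefs about her beliefs about everyone else.

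A related question is considered by Petriconi et al. (2026), who study an observer watching a bandit learner. They write the learner's action probability as a monotone link applied to her private estimate, with the remaining ingredients either computable from past actions or cancelling out. Behavior can then be inverted, but only on certain *relevant* rounds. Once play concentrates on one action, stronger and weaker beliefs look alike. Both halves of this observation have analogues here. An agent with decisive evidence almost never acts against it. An agent who repeats one action cannot thereby reveal that her evidence is weak. These two facts replace all computation of higher-order beliefs.

Our first contribution is a lower bound on the speed. In Section 2 we define *responsive* learners, a family that contains all equilibria as well as Thompson sampling. In Section 4 we show that they learn at speed at least $r_n$. This holds on the complete network without further conditions, and on every strongly connected network under a condition on signal strength.

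Our second contribution is a matching upper bound for all strategy profiles. Together, the bounds give the exact equilibrium speed and show that a planner could not improve it. One case is not fully settled: patient agents with bounded likelihood ratios on an incomplete network. There we prove that the speed lies between $r_2$ and $r_n$, so it still exceeds the single-agent speed $r_1$.

## 2 Preliminaries

The state $\omega$ is uniform on $\{0,1\}$, and $\mathbb P_\theta$ denotes probability given $\omega=\theta$. There are $n\ge2$ agents. In round $t=1,2,\dots$, agent $i$ receives a signal $\xi_{i,t}$ in a standard Borel space. Under $\mathbb P_\theta$, all signals are independent with law $\nu_\theta$.

We assume that $\nu_0\ne\nu_1$ are mutually absolutely continuous, and that $\ell=\log(d\nu_1/d\nu_0)$ is integrable under both. The *private evidence* of agent $i$ is
$$L_{i,t}=\sum_{u\le t}\ell(\xi_{i,u}).$$

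Agent $i$ observes the actions of a set $N_i$ of agents, which includes herself. The network is *complete* if $N_i=[n]$ for all $i$. It is *strongly connected* if, for all $i$ and $k$, there is a path $i=i_0,\dots,i_d=k$ in which each agent observes the next.

The information of agent $i$ in round $t$ is
$$\mathcal F_{i,t}=\sigma\big(\xi_{i,1},\dots,\xi_{i,t};\ a_{j,u}: j\in N_i,\ u<t\big).$$
She plays $a_{i,t}=1$ with an $\mathcal F_{i,t}$-measurable probability $q_{i,t}$, using an independent coin, and plays $0$ otherwise. The functions $q_{i,t}$ form a *profile*. We write $H_t\in\{0,1\}^{n\times t}$ for the table of all actions through round $t$.

### 2.1 Decisive evidence

For $\lambda\in[0,1]$, let $\psi(\lambda)=\log\int e^{\lambda\ell}d\nu_0$ and $d\nu_\lambda=e^{\lambda\ell-\psi(\lambda)}d\nu_0$. Define
$$D_0(\lambda)=\mathrm{KL}(\nu_\lambda\|\nu_0)=\lambda\psi'(\lambda)-\psi(\lambda),$$
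$$D_1(\lambda)=\mathrm{KL}(\nu_\lambda\|\nu_1)=(\lambda-1)\psi'(\lambda)-\psi(\lambda).$$
The function $\psi$ is strictly convex. Hence $D_0$ increases continuously and strictly from $0$ to $\mathrm{KL}(\nu_1\|\nu_0)$, while $D_1$ decreases continuously and strictly from $\mathrm{KL}(\nu_0\|\nu_1)$ to $0$.

**Definition 2.1 (Groupthink exponent).** Let $\lambda_0,\lambda_1\in(0,1)$ be the unique solutions of
$$nD_0(\lambda_0)=D_1(\lambda_0),\qquad nD_1(\lambda_1)=D_0(\lambda_1).$$
Set
$$r_n=\min\{D_1(\lambda_0),\,D_0(\lambda_1)\}.$$

The number $r_1$ is the Chernoff information, the optimal error exponent of a single agent. As $n$ grows, $\lambda_0$ decreases to $0$ and $\lambda_1$ increases to $1$. So $r_n$ increases strictly, and its limit is the smaller of the two divergences between $\nu_0$ and $\nu_1$.

**Definition 2.2 (Decisive block).** Let $x_\theta=\psi'(\lambda_\theta)$. A block of $m$ signals is *decisive for* $0$ if its values of $\ell$ sum to at most $x_0m$. It is *decisive for* $1$ if they sum to at least $x_1m$.

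Chernoff's bound, with parameter $\lambda_\theta$ under $\nu_0$ and $\lambda_\theta-1$ under $\nu_1$, gives
$$\mathbb P_\theta(\text{not decisive for }\theta)\le e^{-r_nm/n},\qquad \mathbb P_{1-\theta}(\text{decisive for }\theta)\le e^{-r_nm}.\tag{1}$$
We write $G^\theta_{i,t}$ for the event that the first $t$ signals of agent $i$ are decisive for $\theta$.

### 2.2 Responsive learners

The *internal gap* of agent $i$ is her posterior log-odds,
$$\Lambda_{i,t}=\log\frac{\mathbb P(\omega=1\mid\mathcal F_{i,t})}{\mathbb P(\omega=0\mid\mathcal F_{i,t})}.$$
For a table $h$ with $t$ columns, define
$$w_i^h=\prod_{u\le t}q_{i,u}^{\,h_{i,u}}(1-q_{i,u})^{1-h_{i,u}},$$
where $q_{i,u}$ is evaluated on the actions listed in $h$. Thus $w_i^h$ is a function of agent $i$'s signals alone.

**Lemma 2.1.** *Fix any profile.*

*(i) Suppose that the agents' signal sequences are independent of one another, with arbitrary laws. If $f_i\ge0$ depends only on the signals of agent $i$, then*
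$$\mathbb E\Big[\mathbf 1\{H_t=h\}\prod_if_i\Big]=\prod_i\mathbb E[w_i^hf_i].$$

*(ii) Almost surely, $\Lambda_{i,t}=L_{i,t}-\kappa_{i,t}$, where the finite threshold $\kappa_{i,t}$ depends only on the actions that $i$ has seen.*

All higher-order reasoning is contained in $\kappa_{i,t}$, and we never compute it. We need only that a fixed action table fixes it. Posterior variances play the same role for Petriconi et al. (2026).

**Definition 2.3 ($c$-responsive profile).** Let $c\ge0$. A profile is *$c$-responsive* if there is a constant $C_0\ge1$ with the following property. For each agent, round and history of actions she has seen, there is a nondecreasing link $v:\mathbb R\to[0,1]$ such that
$$v(z)\le C_0e^{z},\qquad 1-v(z)\le C_0e^{-z}\qquad\text{for all }z,$$
and, almost surely on that history,
$$v(\Lambda_{i,t}-c)\le q_{i,t}\le v(\Lambda_{i,t}+c).\tag{2}$$
A profile is *responsive* if it is $c$-responsive for some finite $c$.

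Two randomized rules are $0$-responsive:

- **Thompson sampling** (Thompson, 1933) plays a state drawn from the posterior. Its link is $v(z)=1/(1+e^{-z})$.
- **Probit sampling** uses the standard normal distribution function as its link.

All our definitions are symmetric under exchanging the labels $0$ and $1$. We often prove a statement for one label only.

## 3 Problem Formulation

Agent $i$ maximizes $\mathbb E\sum_t\delta^{t-1}\mathbf 1\{a_{i,t}=\omega\}$ for a discount factor $\delta\in[0,1)$. She does not observe her payoffs. For $\delta>0$, an *equilibrium* is a Nash equilibrium of this game. For $\delta=0$, it is a profile in which every agent plays a most likely state in every round, with arbitrary tie-breaking.

A patient agent may play the less likely state in order to provoke an informative reaction. The next lemma limits such experiments.

**Lemma 3.1.** *Every equilibrium is $c$-responsive for every $c>\log\frac1{1-\delta}$. If $\delta<1/2$, it is $c$-responsive for every $c>0$.*

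**Objective.** Let $e_{i,t}=\mathbb P(a_{i,t}\ne\omega)$. We seek the following quantity in equilibrium, and its maximum over all profiles.

**Definition 3.1 (Speed).** The speed of a profile is
$$\min_i\ \liminf_{t\to\infty}\ -\frac1t\log e_{i,t}.$$

**Related work.** Gale and Kariv (2003), Rosenberg et al. (2009) and Mossel et al. (2015) study whether repeatedly interacting agents eventually agree and learn.

Harel et al. (2021) study the speed for myopic agents on the complete network. They use a fixed-point equation to find the exponent of *groupthink*, the event that everyone is wrong in every round. Definition 2.1 is their exponent in different notation, and its Gaussian closed form is also theirs. Since groupthink is only one way to err, their computation bounds the speed from above.

Huang et al. (2024) allow general networks and patient agents, with bounded likelihood ratios. They bound the speed by a constant depending only on the signals, and show that agents on a strongly connected network share one speed. Lemma 2.1 and the first claim of Lemma 3.1 are versions of tools from these two papers.

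Brandl (2025) bounds the speed of arbitrary strategies by a constant, which in our setting equals $\lim_n r_n$. He also designs strategies for large groups that approach it. His agents follow their own evidence when it is decisive and otherwise follow the others, and we borrow this use of decisive evidence.

To our knowledge, no matching lower bound on the equilibrium speed was known, even for myopic agents on the complete network. Our proofs do not rely on results from these papers.

## 4 Inverting a Network of Learners

All proofs are in the appendix. We begin with a one-sided form of inversion that holds on every network.

**Lemma 4.1 (Inversion).** *Consider a $c$-responsive profile and put $C=C_0e^c$. For every $A\in\mathcal F_{i,t}$,*
$$\mathbb P_\theta\big(A\cap\{a_{i,t}\ne\theta\}\big)\le C\,\mathbb P_{1-\theta}(A).\tag{3}$$
*Consequently, for $1\le s\le t$,*
$$\mathbb P_\theta\big(\text{every agent errs at least once in }[s,t]\big)\le(1+nCt)\,e^{-r_ns}.\tag{4}$$

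By (4), some agent is right throughout a recent window, except with very small probability. It remains to show that the others come to follow her, although they do not know who she is.

### 4.1 An idealized setting: all actions are public

On the complete network we can reason as an outside observer of the table. Call a history *relevant* if, under the state it makes less likely, one identifiable agent very probably has decisive evidence for that state.

After a relevant history, this agent's next action removes most of the observer's doubt. After any other history, the doubt is comparable to the probability that nobody has decisive evidence, which (1) controls. This gives a finite-time bound.

**Theorem 4.1.** *For every responsive profile on the complete network, there is a constant $C'$ such that $e_{i,t}\le C'e^{-r_nt}$ for all $i$ and $t$.*

### 4.2 General networks

On a general network no public history is available. We instead use the stretches on which an agent's play is constant. Define the *reach* of the signals by
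$$R=\min\Big\{\operatorname{ess\,sup}\ell-\int\ell\,d\nu_1,\ \ \int\ell\,d\nu_0-\operatorname{ess\,inf}\ell\Big\}.$$
It is always positive, and it is infinite when $\ell$ is unbounded in both directions. Since $x_1<\int\ell\,d\nu_1$ and $x_0>\int\ell\,d\nu_0$, the condition $2c\le R$ implies
$$\beta:=\min\{\nu_1(\ell\ge x_1+2c),\ \nu_0(\ell\le x_0-2c)\}>0.$$

**Lemma 4.2 (Constant play cannot reveal weak evidence).** *Consider a $c$-responsive profile with $2c\le R$, and let $s<m<t$. Let $h$ be a table of positive probability in which agent $i$ plays $\theta$ in all rounds of $(s,t]$. Let $W$ be the event that neither her block of signals in $(s,m]$ nor her block in $(m,t]$ is decisive for $\theta$. Then*
$$\mathbb P_\theta(W\mid H_t=h)\le\frac t\beta\,e^{-r_n(t-m)/n}.$$

The reason is that strengthening her evidence would preserve her actions, and therefore everyone else's.

To see how the lemma is used, suppose the state is $0$ and an agent keeps playing $1$ while a neighbor plays $0$. If her recent evidence is decisive for $1$, this event is exponentially rarer than an ordinary mistake. If it is not, (3) lets us evaluate the event in state $1$ instead. There the neighbor has made a mistake, and Lemma 4.2 supplies an additional exponential factor.

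So a persistent mistake matters only if the agent's neighbors share it. By strong connectivity everyone must share it, and (4) applies. If the speed were below $r_n$, a long run of one action would therefore be much more reliable than a single action. The reliable agent provided by (4) would then convince her observers, who would convince theirs.

**Theorem 4.2.** *On a strongly connected network, every $c$-responsive profile with $2c\le R$ has speed at least $r_n$.*

Without the condition on $R$, a weaker bound remains.

**Proposition 4.1.** *If every agent observes at least one other agent, every responsive profile has speed at least $r_2$.*

### 4.3 Arbitrary strategies

A planner might ask agents to encode evidence in their actions. But any departure from a correct consensus is a mistake, so such messages must be exponentially rare. This constraint alone limits the speed to $r_n$.

**Theorem 4.3.** *Consider any profile on any network. If its speed is at least $r_n$, then*
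$$\lim_{t\to\infty}-\frac1t\log e_{i,t}=r_n\qquad\text{for every }i.\tag{5}$$
*In particular, no profile has speed greater than $r_n$.*

Combining these results with Lemma 3.1 gives our main statement.

**Corollary 4.1 (Exact speed of social learning).** *Consider any equilibrium on a strongly connected network. Its speed lies in $[r_2,r_n]$. Moreover, (5) holds if at least one of the following is true:*

1. *$\delta<1/2$;*
2. *$2\log\frac1{1-\delta}<R$, which holds for every $\delta$ if $\ell$ is unbounded in both directions;*
3. *the network is complete.*

## 5 Examples

**Gaussian signals.** Let $\nu_\theta=\mathcal N(\theta,\alpha^2)$. Then $R=\infty$, and
$$D_0(\lambda)=\frac{\lambda^2}{2\alpha^2},\qquad D_1(\lambda)=\frac{(1-\lambda)^2}{2\alpha^2},\qquad r_n=\frac{n}{2\alpha^2(1+\sqrt n)^2}.$$
This is the speed of every equilibrium, for every discount factor and every strongly connected network. A directed ring has the same exponent as the complete network.

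| $n$ | 1 | 2 | 4 | 9 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $r_n/r_1$ | 1 | 1.37 | 1.78 | 2.25 | 3.31 | 4 |

**Binary signals.** Suppose each signal equals the state with probability $\pi\in(1/2,1)$, and let $\mathrm{kl}$ be the Bernoulli divergence. Then $r_n=\mathrm{kl}(x,\pi)$, where $x\in(1-\pi,\pi)$ solves $n\,\mathrm{kl}(x,1-\pi)=\mathrm{kl}(x,\pi)$.

**Randomized learners.** Thompson and probit sampling have $c=0$. By Theorems 4.2 and 4.3, they attain the optimal speed $r_n$ for all signal distributions in our model and all strongly connected networks.

## 6 Conclusion

Under the conditions of Corollary 4.1, the speed of social learning equals the groupthink exponent. It increases strictly with the size of the group and does not depend on the network, the discount factor or the equilibrium. It is also the best speed that any strategies achieve. The loss relative to pooling signals thus comes from a constraint that even a planner faces: actions that are almost always right reveal little about the beliefs behind them.

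**Limitations and future work.** When all three conditions of Corollary 4.1 fail, we do not know whether the speed can fall below $r_n$. A patient agent might then act non-monotonically in her belief, over a range too wide for one signal to cross, and Lemma 4.2 does not apply. We also treat only two states and identically distributed signals. Finally, our results concern exponents, and the network may strongly affect subexponential factors.

## A Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.1

Given all signals, the probability of $\{H_t=h\}$ is $\prod_iw_i^h$, because the coins are independent. Integrating over the independent signal sequences gives (i).

For (ii), let $o$ be a positive-probability history of the actions seen by $i$ before round $t$. All tables $h$ with $t-1$ columns that extend $o$ have the same weight $w_i^h=:w^o$. By (i), the density of $(\xi_{i,1},\dots,\xi_{i,t},o)$ under $\mathbb P_\theta$, with respect to $\nu_0^{\otimes t}$, is
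$$e^{\theta L_{i,t}}\,w^o\,M_\theta(o),\qquad M_\theta(o)=\sum_{h\text{ extends }o}\ \prod_{j\ne i}\mathbb E_\theta[w_j^h].$$
Both $M_0(o)$ and $M_1(o)$ are positive, by mutual absolute continuity. Taking the ratio of the two densities gives (ii), with $\kappa_{i,t}=\log(M_0(o)/M_1(o))$. ∎

### A.2 Proof of Lemma 3.1

Fix $i$, $t$ and a history $o$ as above, and let $p=\mathbb P(\omega=1\mid\mathcal F_{i,t})$. A *plan* is a rule for her play from round $t$ on that uses only observations made after she chooses $a_{i,t}$. Once her first $t$ signals are fixed, any strategy induces a plan.

By Lemma 2.1(i), given $\omega$ and $o$, her first $t$ signals are independent of the other agents' signals and of the actions she has not seen. The expected payoff of a plan in each state therefore does not depend on those $t$ signals. The best payoffs available after playing $1$ or $0$ in round $t$ are thus
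$$U_1(p)=p+\delta V_1(p),\qquad U_0(p)=1-p+\delta V_0(p),$$
where each $V_a$ is a supremum of functions $pu_1+(1-p)u_0$ with $u_0,u_1\in[0,1/(1-\delta)]$.

In equilibrium she almost surely uses only actions that maximize $U_a(p)$. For $\delta=0$ this is the definition. For $\delta>0$, suppose it fails with positive probability. Take a countable family of plans whose payoff vectors are dense among those of all plans. On the failure event, let her switch to the first plan in the family that does strictly better than her own. This is a measurable and profitable deviation.

Playing $1$ forever shows that $U_1(p)\ge p/(1-\delta)$. Also $U_0(p)\le1-p+\delta/(1-\delta)$. Hence $U_1(p)>U_0(p)$ whenever $p/(1-p)>1/(1-\delta)$. Put $c_\delta=\log\frac1{1-\delta}$. She plays $1$ when $\Lambda_{i,t}>c_\delta$ and, symmetrically, plays $0$ when $\Lambda_{i,t}<-c_\delta$. So (2) holds for every $c>c_\delta$, with $v(z)=\mathbf 1\{z\ge0\}$ and $C_0=1$.

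Each $V_a$ is $1/(1-\delta)$-Lipschitz. If $\delta<1/2$, the difference $U_1-U_0$ therefore increases with slope at least $2-2\delta/(1-\delta)>0$. It vanishes at a single belief, whose log-odds $z^*$ satisfy $|z^*|\le c_\delta$. Then (2) holds for every $c>0$, with $v(z)=\mathbf 1\{z\ge z^*\}$ and $C_0=e^{c_\delta}$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

On $\mathcal F_{i,t}$ we have $d\mathbb P_1/d\mathbb P_0=e^{\Lambda_{i,t}}$. By Definition 2.3, $q_{i,t}\le Ce^{\Lambda_{i,t}}$. Hence
$$\mathbb P_0(A\cap\{a_{i,t}=1\})=\mathbb E_0[\mathbf 1_Aq_{i,t}]\le C\,\mathbb P_1(A).$$
This proves (3).

By (1) and independence, the $\mathbb P_\theta$-probability that none of the events $G^\theta_{i,s}$ occurs is at most $e^{-r_ns}$. For $u\ge s$ we have $G^\theta_{i,s}\in\mathcal F_{i,u}$, so (3) and (1) give
$$\mathbb P_\theta\big(G^\theta_{i,s}\cap\{a_{i,u}\ne\theta\}\big)\le Ce^{-r_ns}.\tag{6}$$
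A union bound over $i$ and $u\in[s,t]$ proves (4). ∎

### B.2 Proof of Theorem 4.1

Let
$$m_t=\sum_h\min_\theta\mathbb P_\theta(H_t=h),\qquad m_0=1.$$
This is the smallest possible sum of the two conditional error probabilities of a guess based on $H_t$. Applying (3) to each event $\{H_{t-1}=h\}$ gives $e_{i,t}\le Cm_{t-1}$. We bound $m_t$ by constructing a guess.

Set $\gamma=e^{-r_n}/(2(1+C))$. For a positive-probability table $h$ with $t-1$ columns, write $h$ also for the event $\{H_{t-1}=h\}$. Let $\theta=\theta(h)$ minimize $\mathbb P_\theta(h)$. Call $h$ *relevant* if some agent $j$ satisfies
$$\mathbb P_\theta(G^\theta_{j,t}\mid h)>1-\gamma.$$

If $h$ is not relevant, guess $1-\theta$. This contributes $\mathbb P_\theta(h)$ to the sum of errors. By Lemma 2.1(i), the events $G^\theta_{j,t}$ are independent under $\mathbb P_\theta(\cdot\mid h)$. So
$$\mathbb P_\theta(h)\le\gamma^{-n}\,\mathbb P_\theta\big(h,\text{ no }G^\theta_{j,t}\text{ occurs}\big).$$
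By (1), all such tables together contribute at most $2\gamma^{-n}e^{-r_nt}$.

If $h$ is relevant, guess $a_{j,t}$ for an agent $j$ as in the definition, and write $G=G^\theta_{j,t}$. For any $A\in\mathcal F_{j,t}$, inequality (3) implies
$$\mathbb P_0(A,\,a_{j,t}=1)+\mathbb P_1(A,\,a_{j,t}=0)\le(1+C)\min\{\mathbb P_0(A),\mathbb P_1(A)\}.$$
Apply this to $h\setminus G$ and to $h\cap G$. The table contributes at most
$$(1+C)\big(\gamma\,\mathbb P_\theta(h)+\mathbb P_{1-\theta}(h\cap G)\big).$$

Summing over tables, and using (1) for each of the $2n$ pairs $(\theta,j)$, we get
$$m_t\le\tfrac12e^{-r_n}m_{t-1}+Be^{-r_nt},\qquad B=2\gamma^{-n}+2n(1+C).$$
Induction gives $m_t\le2Be^{-r_nt}$. ∎

### B.3 Proof of Lemma 4.2

We use Harris's inequality (Harris, 1960; Esary et al., 1967). If $f$ and $g$ are bounded functions of finitely many independent real random variables, with $f$ coordinatewise nondecreasing and $g$ coordinatewise nonincreasing, then $\mathbb E[fg]\le\mathbb E[f]\,\mathbb E[g]$.

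Take $\theta=1$ and drop the index $i$. Write $\ell_u=\ell(\xi_u)$, and let $w_u$ be her weight for the first $u$ columns of $h$. By Lemma 2.1(i),
$$\mathbb P_1(W\mid H_t=h)=\frac{\mathbb E_1[w_t\mathbf 1_W]}{\mathbb E_1[w_t]}.$$

The table fixes her thresholds $\kappa_u$ and links $v_u$. For $u\in(s,t]$ we have $w_u=w_{u-1}q_u$. Since $h$ has positive probability, (2) holds for almost every signal sequence with $w_{u-1}>0$. Induction on $u$ then shows that, for each $\tau\in(s,m]$, almost surely
$$w_{\tau-1}\prod_{u=\tau}^tv_u(L_u-\kappa_u-c)\ \le\ w_t\ \le\ w_{\tau-1}\prod_{u=\tau}^tv_u(L_u-\kappa_u+c).\tag{7}$$

Define
$$\Pi_\tau=w_{\tau-1}\prod_{u=\tau}^tv_u(L_u-\ell_\tau+x_1-\kappa_u+c).$$
This variable does not depend on $\xi_\tau$, and it is nondecreasing in $\ell_{m+1},\dots,\ell_t$. By (7) and monotonicity of the links,
$$w_t\le\Pi_\tau\ \text{ if }\ell_\tau<x_1,\qquad w_t\ge\Pi_\tau\ \text{ if }\ell_\tau\ge x_1+2c.$$
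The second inequality gives $\mathbb E_1[w_t]\ge\beta\,\mathbb E_1[\Pi_\tau]$.

Let $Z=\mathbf 1\{L_t-L_m<x_1(t-m)\}$, which is nonincreasing in $\ell_{m+1},\dots,\ell_t$. On $W$ we have $Z=1$, and $\ell_\tau<x_1$ for some $\tau\in(s,m]$. Applying Harris's inequality conditionally on the first $m$ signals, we obtain
$$\mathbb E_1[w_t\mathbf 1_W]\le\sum_{\tau=s+1}^m\mathbb E_1[\Pi_\tau Z]\le\mathbb E_1[Z]\sum_{\tau=s+1}^m\mathbb E_1[\Pi_\tau]\le\frac t\beta\,\mathbb E_1[Z]\,\mathbb E_1[w_t].$$
Finally, $\mathbb E_1[Z]\le e^{-r_n(t-m)/n}$ by (1). ∎

### B.4 Proof of Theorem 4.2

Let $r\ge0$ be the speed, and suppose for contradiction that $r<r_n$. By the definition of $r$, for all $i$ and $\theta$,
$$\mathbb P_\theta(a_{i,t}\ne\theta)\le e^{-rt+o(t)}.\tag{8}$$

Call a nonnegative sequence $(p_t)$ *negligible* if $\limsup_t t^{-1}\log p_t<-r$. Finite sums, polynomial factors and fixed shifts of the index preserve this property. So does summing over a short window:
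$$(p_t)\text{ negligible}\ \Longrightarrow\ \sum_{(1-\varepsilon)t\le u\le t}p_u\ \text{ is negligible for all small }\varepsilon>0.\tag{9}$$
Indeed, if $p_u\le e^{-(r+\eta)u}$ for large $u$, it suffices that $(r+\eta)(1-\varepsilon)>r$.

We will show that every $e_{i,t}$ is negligible, which contradicts the definition of $r$. For $\varepsilon\in(0,1)$, let
$$S^b_{i,t}(\varepsilon)=\{a_{i,u}=b\text{ for all integers }u\in[(1-\varepsilon)t,\,t]\}.$$

**Step 1: persistent mistakes in the face of dissent.** *For $j\in N_i$ and every $\varepsilon$, the event*
$$E=S^1_{i,t}(\varepsilon)\cap\{a_{j,t-1}=0\}$$
*has negligible $\mathbb P_0$-probability.*

Choose $\gamma\in(0,1)$ with $(1-\gamma)r_n>r$. Set
$$s=\lceil(1-\varepsilon)t\rceil,\qquad m=\lfloor(1-\gamma\varepsilon)t\rfloor,$$
so that $s<m<t-1$ for large $t$. Let $B_1$ and $B_2$ be the events that agent $i$'s signals in $(s,m]$ and in $(m,t-1]$, respectively, are decisive for $1$.

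Signals are independent of earlier actions. So (1) and (8) give
$$\mathbb P_0(E\cap B_1)\le\mathbb P_0(a_{i,s}=1)\,e^{-r_n(m-s)}\le e^{-[(1-\varepsilon)r+\varepsilon(1-\gamma)r_n]t+o(t)},$$
$$\mathbb P_0(E\cap B_2)\le\mathbb P_0(a_{i,m}=1)\,e^{-r_n(t-1-m)}\le e^{-[(1-\gamma\varepsilon)r+\gamma\varepsilon r_n]t+o(t)}.$$
Both bounds are negligible.

The rest of $E$ equals $A\cap\{a_{i,t}=1\}$, where
$$A=\{a_{i,u}=1\text{ for }s\le u\le t-1\}\cap\{a_{j,t-1}=0\}\cap B_1^c\cap B_2^c.$$
Since $j\in N_i$, the event $A$ belongs to $\mathcal F_{i,t}$. Apply (3), and then apply Lemma 4.2 to each table with $t-1$ columns that satisfies the first two conditions of $A$. This gives
$$\mathbb P_0(A,\,a_{i,t}=1)\le C\,\mathbb P_1(A)\le\frac{Ct}\beta\,e^{-r_n(t-1-m)/n}\;\mathbb P_1(a_{j,t-1}=0).$$
By (8), the right side is at most $e^{-(r+\gamma\varepsilon r_n/n)t+o(t)}$, which is negligible.

**Step 2: all persistent mistakes.** *For every $i$ and $\varepsilon$, the sequence $\mathbb P_0(S^1_{i,t}(\varepsilon))$ is negligible.*

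Let $j\in N_i$ and $\varepsilon'\le\varepsilon/2$. Suppose that $S^1_{i,t}(\varepsilon)$ holds and $S^1_{j,t-1}(\varepsilon')$ fails. Then $a_{j,u-1}=0$ for some $u\in[(1-\varepsilon')t,t]$. The event $S^1_{i,u}(\varepsilon/2)$ also holds, because $(1-\varepsilon/2)u\ge(1-\varepsilon)t$. By Step 1 and (9),
$$\mathbb P_0\big(S^1_{i,t}(\varepsilon)\setminus S^1_{j,t-1}(\varepsilon')\big)$$
is negligible once $\varepsilon'$ is small enough.

For each agent $k$, iterate this statement along an observation path from $i$ to $k$, of length $d_k\le n-1$. We obtain a constant $\varepsilon_k>0$ such that, outside an event of negligible probability, $S^1_{i,t}(\varepsilon)$ implies $S^1_{k,t-d_k}(\varepsilon_k)$.

For large $t$, all these windows contain round $t-n$, so every agent errs in that round. By (4), this has probability at most $(1+nCt)e^{-r_n(t-n)}$, which is negligible since $r<r_n$.

By symmetry, $\mathbb P_1(S^0_{i,t}(\varepsilon))$ is negligible too.

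**Step 3: persistent correct play spreads.** *For $j\in N_i$ and every $\varepsilon$, there is $\varepsilon'>0$ such that*
$$\mathbb P_0\big(S^0_{j,t}(\varepsilon)\setminus S^0_{i,t}(\varepsilon')\big)$$
*is negligible.*

Take $\varepsilon'\le\varepsilon/2$. On this event, $a_{i,u}=1$ for some $u\in[(1-\varepsilon')t,t]$. For large $t$ we have $(1-\varepsilon/2)(u-1)\ge(1-\varepsilon)t$, so $S^0_{j,u-1}(\varepsilon/2)$ holds. This last event belongs to $\mathcal F_{i,u}$. By (3),
$$\mathbb P_0\big(S^0_{j,u-1}(\varepsilon/2),\,a_{i,u}=1\big)\le C\,\mathbb P_1\big(S^0_{j,u-1}(\varepsilon/2)\big).$$
The right side is negligible as a sequence in $u$, by Step 2. Now apply (9).

**Step 4: conclusion.** Choose $\varepsilon$ with $(1-\varepsilon)r_n>r$. By (4), outside an event of negligible $\mathbb P_0$-probability, $S^0_{j,t}(\varepsilon)$ holds for some agent $j$.

Fix $i$. For each $j$, iterate Step 3 backward along an observation path from $i$ to $j$. This shows that $\mathbb P_0(S^0_{j,t}(\varepsilon),\,a_{i,t}=1)$ is negligible. Summing over $j$, we find that $\mathbb P_0(a_{i,t}=1)$ is negligible. By symmetry, so is $\mathbb P_1(a_{i,t}=0)$. Thus every $e_{i,t}$ is negligible, a contradiction. ∎

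### B.5 Proof of Proposition 4.1

Let $j\in N_i\setminus\{i\}$ and $t\ge2$. Define decisive blocks using the thresholds for two agents, so that (1) and (6) hold with $n$ replaced by $2$. Write $G_k^\theta=G^\theta_{k,t-1}$ and $\eta=e^{-r_2(t-1)}$.

If $a_{i,t}=a_{j,t-1}=1$, then either neither $G_i^0$ nor $G_j^0$ occurs, or one of the two agents acts against decisive evidence. Hence
$$\mathbb P_0(a_{i,t}=1,\,a_{j,t-1}=1)\le(1+2C)\eta.$$
In the other case, split according to $G_i^1$, apply (3), and then split according to $G_j^1$:
$$\mathbb P_0(a_{i,t}=1,\,a_{j,t-1}=0)\le\mathbb P_0(G_i^1)+C\,\mathbb P_1\big((G_i^1)^c,\,a_{j,t-1}=0\big)\le\eta+C(1+C)\eta.$$
Adding the two bounds and using symmetry gives $e_{i,t}\le(C+1)(C+2)\eta$. ∎

### B.6 Proof of Theorem 4.3

By symmetry, assume that $r_n=D_1(\lambda_0)=nD_0(\lambda_0)$. Fix $\lambda\in(\lambda_0,1)$ and choose
$$D_1(\lambda)<\rho<\rho'<r_n.$$
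Since the speed is at least $r_n$, we have $\mathbb P_1(a_{k,t}=0)\le e^{-\rho't}$ for every $k$ and all large $t$.

**Tilting one agent's signals.** Let $Q^m$ be the law of a sequence of independent signals whose first $m$ terms have law $\nu_1$ and whose later terms have law $\nu_\lambda$. Let $\mathbb Q_i^m$ be the law of play when agent $i$'s signals follow $Q^m$ and all other signals follow $\nu_1$. On the first $t>m$ rounds,
$$\frac{d\mathbb Q_i^m}{d\mathbb P_1}=e^{Z_t},\qquad Z_t=\sum_{u=m+1}^t\log\frac{d\nu_\lambda}{d\nu_1}(\xi_{i,u}).$$
Let $F_m$ be the event that somebody plays $0$ after round $m$. For large $m$,
$$\mathbb Q_i^m(F_m)\le\mathbb Q_i^m\Big(\sup_{k\ge1}\,(Z_{m+k}-\rho k)>\rho m\Big)+n\sum_{t>m}e^{(\rho-\rho')t}.$$
The random walk $(Z_{m+k})_k$ has drift $D_1(\lambda)<\rho$, and its law does not depend on $m$. The supremum is therefore almost surely finite, and both terms tend to $0$ as $m\to\infty$. Fix $m$ such that $\sum_i\mathbb Q_i^m(F_m)<1$.

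**Choosing a common history.** The table $H_m$ has the same law under every $\mathbb Q_i^m$. By averaging, some positive-probability value $h$ of $H_m$ satisfies $\mathbb Q_i^m(F_m\mid H_m=h)<1$ for all $i$.

For $t>m$, let $h_t$ extend $h$ by columns of ones. There is then a constant $b>0$ with $\mathbb Q_i^m(H_t=h_t)\ge b$ for all $i$ and $t>m$. Since all weights are at most $1$, Lemma 2.1(i) gives
$$\mathbb E_{Q^m}[w_i^{h_t}]\ge b.$$

**Passing to state $0$.** Let $Y_t$ be the log-density of $Q^m$ with respect to $\nu_0^{\otimes t}$ on the first $t$ signals. By the law of large numbers, $Y_t/t\to D_0(\lambda)$ almost surely under $Q^m$. So, for every $\eta>0$ and all large $t$,
$$\mathbb E_0[w_i^{h_t}]\ge e^{-(D_0(\lambda)+\eta)t}\,\mathbb E_{Q^m}\big[w_i^{h_t}\mathbf 1\{Y_t\le(D_0(\lambda)+\eta)t\}\big]\ge\frac b2\,e^{-(D_0(\lambda)+\eta)t}.$$

In state $0$, every agent errs in the last column of $h_t$. Applying Lemma 2.1(i) once more, we obtain for every agent $k$
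$$e_{k,t}\ge\frac12\prod_i\mathbb E_0[w_i^{h_t}]\ge\frac12\Big(\frac b2\Big)^ne^{-n(D_0(\lambda)+\eta)t}.$$
Letting $\eta\downarrow0$ and $\lambda\downarrow\lambda_0$ gives $\limsup_t-t^{-1}\log e_{k,t}\le r_n$. Together with the assumption on the speed, this proves (5). ∎
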